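# Executing Arbitrary Record Matching Rules over Few Similarity Functions at the Hashing Exponent of a Single Predicate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record matching rule decides from $D$ similarity scores whether two records describe the same entity. Systems restrict the form of the rule so that it can be executed without a cross product. We show that, for a small number of standard scores, every rule can be executed with the best hashing exponent known for a single threshold predicate.

Consider two relations of $n$ records of size $n^{o(1)}$, compared by $D=o(\log n/\log\log n)$ Jaccard, Hamming, cosine, $\ell_1$ or squared Euclidean distances of polynomial precision. Suppose we can evaluate both a rule and a relaxation of it that tolerates a factor $c>1$ in each distance. If the relaxation accepts $O(n)$ pairs, then with high probability we compute the exact result of the rule in expected time $n^{1+1/(2c-1)+\varepsilon}$, for any fixed $\varepsilon>0$. The rule need not be monotone, and it may be chosen after the index is built.

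Under the Orthogonal Vectors conjecture, the range of $D$ is optimal: for $D=\omega(\log n/\log\log n)$, some monotone rules need time $n^{2-o(1)}$ at every constant $c$. We also show that a conjunction of $o(\log n/\log\log n)$ predicates, each with a locality-sensitive hash family of constant collision probabilities, can be executed with the maximum of their exponents in place of the sum.

## 1. INTRODUCTION

Suppose two hospitals merge their patient tables. No single column identifies a patient, so each pair of records is scored on name, address, next of kin and so on. A rule turns these scores into a decision. It may be a conjunction of thresholds, a support vector machine (SVM), or a forest. It need not be monotone: nearly identical addresses together with somewhat different names may indicate twins. The rule is cheap to evaluate on one pair, but there are $n^2$ pairs.

Chaudhuri, Chen, Ganti and Kaushik [13] let this cost determine which rules to learn. They use unions of conjunctive similarity joins. They report knowing no efficient way to join on an SVM, particularly one with negative weights. Their design raises a basic question: *how much does the form of a rule affect the cost of executing it?*

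*The cost of one predicate:* Even one exact Hamming threshold needs nearly quadratic time under standard conjectures [3]. The usual remedy is a slack $c>1$, which allows an algorithm to spend time on pairs that miss the threshold by a factor of at most $c$. The best hashing algorithms then have exponent $1+1/(2c-1)$ [6, 8]. This is our benchmark.

**Challenges:** Already for a conjunction of $D$ thresholds, the standard methods fall short of the benchmark. Each predicate may reject only a $1/D$ fraction of the pairs, so no single one is a useful filter. Adding up the normalized distances reduces the slack to $c/D$, which leaves nothing when $D\ge c$. In fact, when $D>c$, no hash function chosen independently of the data separates matches from non-matches (Proposition 12). A general rule adds a further difficulty, since the pairs it accepts need not be close in any attribute.

Our contributions are as follows. They assume records of size $n^{o(1)}$, and items 1 and 2 use the distance functions of Section 3.1.

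1. For $D=o(\log n/\log\log n)$, we give an index that returns, for a query record, a list approximating the vector of distances to *every* indexed record within a factor $c$. It attains the whole time–space trade-off known for one near neighbor predicate (Theorem 1).
2. With this index, any rule supplied with a $c$-relaxation can be executed in time $n^{2\rho+\varepsilon}(n+\mathrm{OUT})^{1-\rho}$. Here $\rho=1/(2c-1)$ and $\mathrm{OUT}$ is the result size of the relaxation (Theorem 6). For linear SVMs, with weights of either sign, the number of scores may be as large as $n^{o(1)}$ (Corollary 8).
3. For conjunctions, in the same range of $D$, the method applies to arbitrary hash families with constant collision probabilities. The exponent is that of the hardest predicate (Theorem 7).
4. Under the Orthogonal Vectors conjecture, the range of $D$ in item 2 cannot be extended to $\omega(\log n/\log\log n)$ (Theorem 11).

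Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the main algorithm, and Section 5 extends it to other hash families. Section 6 discusses consequences, Section 7 proves lower bounds, and Section 8 concludes.

## 2. RELATED WORK

Learned matchers are commonly executed by applying them only to the candidates produced by a blocking scheme, which may itself be learned [11]. See [22] for a survey. Matches that the blocking scheme misses are lost. Our goal is the full result of the rule with a worst-case time bound.

For one predicate, locality-sensitive hashing [19] gives query exponent $1/c$ in Hamming space. Andoni and Razenshteyn [8], building on [5], lowered this to $1/(2c-1)$ by adapting to the data. Andoni, Laarhoven, Razenshteyn and Waingarten [6] obtained the full time–space trade-off. We take two tools from this line of work: removing dense caps and recentering them, and filtering with Gaussian vectors. Our contribution is a way to use them on many attributes at once, and for an unknown rule, with no loss in the exponent.

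For conjunctions, Indyk's product construction [18] combines arbitrary indexes at the price of a factor $O(\log\log n)$ in the slack. It underlies later work on iterated products and symmetric norms [4, 7]. Dimension reduction followed by table lookup keeps the slack near 1, but its space exponent grows with the number of attributes [15]. Product range searching has also been studied in doubling metrics [14]. Distance-sensitive hashing [10] handles certain non-monotone predicates of a single distance, such as annuli. A linear rule with an additive margin can be rewritten as an inner product threshold. We know of no earlier method that attains the single-predicate exponent for a conjunction of several high-dimensional predicates, or for general rules.

When $c$ is close to 1, fast matrix multiplication beats hashing for an offline join on one predicate [2, 26]. We do not match those bounds. Under the Orthogonal Vectors conjecture, the join exponent must tend to 2 as $c$ tends to 1 [24].

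## 3. PROBLEM DEFINITION

Let $R$ and $S$ be relations of at most $n$ records, each of size $n^{o(1)}$. We use a real RAM that can sample from standard distributions and evaluate random hash functions. Throughout, $n$ is sufficiently large, $\log$ is to base 2, and "with high probability" means with probability at least $1-1/n$.

### 3.1 Distance Functions

We express each similarity score as a distance.

*Definition 1.* A nonnegative function $\delta$ on pairs of attribute values is *admissible* if the following hold.

* It can be evaluated in time $n^{o(1)}$, and its nonzero values lie in a known interval $[l,u]$ with $u/l\le n^{O(1)}$.
* For every $\lambda>0$ there is a random function $\xi$ from values to complex numbers of modulus 1, which can be drawn and evaluated in expected time $n^{o(1)}$, such that
$$\left|\mathbb E\,\xi(a)\overline{\xi(b)}-e^{-\delta(a,b)/\lambda}\right|\le n^{-\Omega(1)}\quad\text{for all }a,b.$$

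The first condition is an assumption about precision. The second holds for the usual distances.

For squared Euclidean distance, take $\xi(a)=\exp(\sqrt{-1}\,\langle g,a\rangle)$ with $g\sim N(0,(2/\lambda)I)$. For $\ell_1$, use independent Cauchy entries of scale $1/\lambda$ in $g$. These are the random features of [23]. Cosine and Hamming distance are special cases.

For Jaccard distance on nonempty sets of at most $L$ tokens, we have $l=1/(2L)$. Draw a Poisson number of min-hashes [12], with mean $1/\lambda$, and map the resulting tuple to a random sign. Two tuples agree with probability $e^{-\delta/\lambda}$. If $\lambda<l/\ln n$, use $l/\ln n$ in its place, which changes this probability by at most $1/n$.

Fix admissible functions $\delta_1,\dots,\delta_D$, with the bounds in Definition 1 holding uniformly. Each compares some columns of a record $q\in R$ with some columns of a record $y\in S$. The *profile* of the pair is
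$$\delta(q,y)=(\delta_1(q,y),\dots,\delta_D(q,y)).$$
This is the position of the pair in the similarity space of [13].

### 3.2 Rules and Relaxations

Write $z\approx_c z'$ if $z_i\le cz'_i$ and $z'_i\le cz_i$ for every $i$.

*Definition 2.* A *rule* is a set $M\subseteq[0,\infty)^D$ with a membership test that runs in time $n^{o(1)}$. It *accepts* the pairs whose profiles lie in $M$. A rule $M'$ is a *$c$-relaxation* of $M$ if $z\in M$ and $z'\approx_c z$ imply $z'\in M'$.

A rule is *monotone* if decreasing distances preserves acceptance. The operator trees built from unions and similarity joins in [13] are monotone. For a monotone rule, $\{z:z/c\in M\}$ is a $c$-relaxation. For a classifier whose score is Lipschitz in the logarithms of the distances, it suffices to lower the acceptance threshold.

### 3.3 Covers

*Definition 3.* A set $Z\subseteq S$ is a *$c$-cover* for $q$ if for every $y\in S$ there is a $y'\in Z$ with $\delta(q,y')\approx_c\delta(q,y)$.

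This definition mentions no rule, yet a cover serves every rule.

**PROPERTY 1.** *Let $M'$ be a $c$-relaxation of $M$. If $M$ accepts $(q,y)$ for some $y\in S$, then every $c$-cover for $q$ contains a $y'$ such that $M'$ accepts $(q,y')$.*

## 4. ALGORITHMS

Our main theorem says that a cover can be found as quickly as a single near neighbor.

**THEOREM 1.** *Fix $c>1$, $\varepsilon>0$ and $\rho_q,\rho_u\ge0$ with*
$$c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c-1}.\tag{1}$$
*For $D\le\log n$ admissible functions and $N\le n$ records, an index can be built in expected time and space*
$$N^{1+\rho_u}\,n^{\varepsilon}(\log n)^{O(D)}.$$
*For any fixed query record, it returns a set that is a $c$-cover with probability at least $1-n^{-7}$, in expected time*
$$N^{\rho_q}\,n^{\varepsilon}(\log n)^{O(D)}.$$
*The constant in $O(D)$ depends on the fixed parameters. In particular, the last factor is $n^{o(1)}$ when $D=o(\log n/\log\log n)$.*

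The choice $\rho_q=\rho_u=1/(2c-1)$ satisfies (1) with equality.

The idea is to split the data into pieces within which, for any query, almost all records have nearly the same profile. A random sample then represents every record whose profile is close to this typical one. Any other record is strongly correlated with the query in *one* attribute, and a filter on that attribute alone makes progress toward it. After filtering we must split again. A potential argument shows that the total cost of splitting, over all rounds, is small.

### 4.1 Reduction to Unit Vectors

In this subsection and the next two, a *point* is a tuple $y=(y_1,\dots,y_D)$ of unit vectors of dimension $O(\log n)$. We write $\Delta_i(q,y)=\|q_i-y_i\|^2$.

**LEMMA 2.** *Fix $C>1$, $\alpha>0$, $\theta\in(0,1)$ and $\varepsilon>0$. Put*
$$\sigma=1-\frac1C,\qquad \rho'_q=\frac{(1-\sigma\alpha)^2}{1-\sigma^2},\qquad \rho'_u=\frac{(\alpha-\sigma)^2}{1-\sigma^2}.$$
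*For $D\le\log n$ and $N\le n$ points, there is an index with expected construction time $N^{1+\rho'_u}n^\varepsilon$ and expected query time $N^{\rho'_q}n^\varepsilon(\log n)^{O(D)}$. For each fixed query $q$ and indexed point $y$, with probability at least $1-n^{-9}$ the answer contains a point $y'$ such that, for all $i$,*
$$\Delta_i(q,y')\le C\big(\Delta_i(q,y)+12\theta\big),\qquad \Delta_i(q,y)\le C\big(\Delta_i(q,y')+12\theta\big).\tag{2}$$

We prove the lemma in Sections 4.2 and 4.3. First we deduce the theorem from it.

**Proof of Theorem 1.** Decrease $\rho_q,\rho_u$ until (1) is an equality. With $\sigma_0=1-1/c$, it reads $\sqrt{\rho_q}+\sigma_0\sqrt{\rho_u}=\sqrt{1-\sigma_0^2}$. Set
$$\alpha=\sigma_0+\sqrt{\rho_u(1-\sigma_0^2)}.$$
At $C=c$, the exponents of Lemma 2 are exactly $\rho_q$ and $\rho_u$. By continuity, we can fix $C\in(1,c)$ so that they exceed these values by at most $\varepsilon/3$. We apply the lemma with $\varepsilon/3$ in place of $\varepsilon$.

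Choose a constant $\nu\in(0,1)$ so small that
$$C(1+14\nu)<c(1-c\nu),\qquad C/c+14C\nu<1-\nu,\tag{3}$$
and put $\theta=\nu^2$. Let $\psi(x)=2(1-e^{-x})$. This function is increasing, and $2x-x^2\le\psi(x)\le2x$ for $x\ge 0$.

Let $[l_i,u_i]$ be the range of nonzero values of $\delta_i$. The *scales* of attribute $i$ are the $O(\log n)$ numbers $\lambda=2^jl_i\le2u_i/\nu$ with $j\ge0$. For each scale, draw $m=O(\theta^{-2}\log n)$ independent features $\xi_1,\dots,\xi_m$. Map a value $a$ to the unit vector
$$m^{-1/2}(\xi_1(a),\dots,\xi_m(a))\in\mathbb C^m=\mathbb R^{2m}.$$
By Hoeffding's inequality and a union bound, with probability at least $1-n^{-9}$,
$$|\Delta_i(q,y)-\psi(\delta_i(q,y)/\lambda)|\le\theta\tag{4}$$
for all indexed records $y$, all attributes and all scales.

Build the index of Lemma 2 for each of the $(\log n)^{O(D)}$ ways to choose one scale per attribute. A query returns the union of all their answers. The time and space bounds follow.

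For correctness, fix $y$. If $\delta_i(q,y)>0$, choose the scale $\lambda_i$ with $\delta_i(q,y)/\lambda_i\in(\nu/2,\nu]$. Otherwise choose $\lambda_i=l_i$. Let $y'$ satisfy (2) in the index for these scales. Fix $i$, and put $x=\delta_i(q,y)/\lambda_i$ and $x'=\delta_i(q,y')/\lambda_i$. By (2) and (4),
$$\psi(x')\le C(\psi(x)+14\theta),\qquad \psi(x)\le C(\psi(x')+14\theta).$$

If $x=0$, then $\psi(x')\le14C\nu^2<1<\psi(1)$. A nonzero $x'$ would be at least 1, so $x'=0$.

If $x>0$, then $\theta<2x\nu$. Were $x'>cx$, we would have
$$2cx(1-c\nu)\le\psi(x')\le2Cx(1+14\nu).$$
Were $x'<x/c$, we would have
$$2x(1-\nu)\le\psi(x)\le2x(C/c+14C\nu).$$
Both contradict (3). Hence $\delta(q,y')\approx_c\delta(q,y)$. A union bound over $y$ completes the proof. $\square$

### 4.2 Decomposition into Spread Pieces

Let $\zeta\le1/2$ be a small positive constant, to be fixed at the end. Set
$$h=\frac{\ln\ln n}{\zeta},\qquad k=\lceil h\rceil+1,\qquad\gamma=\zeta\theta,\qquad\eta=\frac{\gamma^2}{25}.$$

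*Definition 4.* A *centered set* $(P,o)$ is a nonempty set of points together with centers $o_1,\dots,o_D$. We require that, for each $i$, the numbers $\|y_i-o_i\|$ for $y\in P$ are at most 1 and differ by at most $\gamma$. Write $\bar y_i=y_i-o_i$. The set is *spread in attribute $i$* if
$$\mathbb E_{y,y'\in P}\,\langle\bar y_i,\bar y'_i\rangle^{2k}\le2\eta^{2k},$$
where $y,y'$ are independent and uniform. It is *spread* if this holds for all $i$.

The input is a centered set with all centers at the origin. Every nonempty subset of a centered set is centered.

**LEMMA 3.** *Let $(P,o)$ be a centered set. In time $|P|\,n^{o(1)}$ one can test whether it is spread in attribute $i$.*

*(a) If it is, then for every $v$ with $\|v\|\le3$, at most an $e^{-h}$ fraction of $P$ has $|\langle v,\bar y_i\rangle|>\gamma$.*

*(b) If it is not, then in the same time one can find a $v$ with $\|v\|\le1$ such that at least an $\eta^{2k}/2$ fraction of $P$ has $\langle v,\bar y_i\rangle\ge\eta$.*

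**Proof.** Compute the tensor $V=\mathbb E_y\,\bar y_i^{\otimes2k}$. It has $(\log n)^{O(k)}=n^{o(1)}$ entries. The expectation in Definition 4 equals $\|V\|^2$, which gives the test.

(a) We have
$$\mathbb E_y\langle v,\bar y_i\rangle^{2k}=\langle v^{\otimes2k},V\rangle\le9^k\sqrt2\,\eta^k.$$
By Markov's inequality, the fraction in question is at most $\sqrt2\,(9/25)^k\le e^{-h}$.

(b) Find the $y'\in P$ that maximizes $\langle(\bar y'_i)^{\otimes2k},V\rangle=\mathbb E_y\langle\bar y'_i,\bar y_i\rangle^{2k}$. The maximum exceeds $2\eta^{2k}$. Every inner product has absolute value at most 1, so more than an $\eta^{2k}$ fraction of them have absolute value at least $\eta$. One of the two vectors $\pm\bar y'_i$ therefore works. $\square$

Figure 1 uses this lemma to partition a centered set into spread *pieces*.

```
Decompose(P, o)
  while P is nonempty and (P, o) is not spread in some attribute i:
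      take v from Lemma 3(b)
      Q  := { y in P : <v, y_i - o_i> >= η }
      P  := P \ Q
      o' := o, with o_i replaced by o_i + ηv        /* a move */
      split Q according to floor( |y_i - o'_i| / γ )
      call Decompose(Q', o') on each nonempty part Q'
  if P is nonempty, output the piece (P, o)
```
**Figure 1: Decomposition of a centered set**

For every $y\in Q$,
$$\|y_i-o'_i\|^2=\|\bar y_i\|^2-2\eta\langle v,\bar y_i\rangle+\eta^2\|v\|^2\le\|\bar y_i\|^2-\eta^2.\tag{5}$$
Hence each recursive call receives a centered set.

Let $\mu(o)$ be the number of moves that produced the centers $o$, starting from the origin. In the tree built below, subsets inherit their centers, so this count is never reset.

**LEMMA 4.** *Every centered set that arises has $\mu(o)\le D/\eta^2$. There is a number $W=(\log n)^{O(1)}$ with the following property. Give $(P,o)$ the weight $W^{-\mu(o)}$. Then the pieces output by Decompose$(P,o)$, including those of its recursive calls, have total weight at most twice that of $(P,o)$. The procedure takes time $|P|\,n^{o(1)}$.*

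**Proof.** For any point of the set, $\sum_i\|y_i-o_i\|^2$ starts at $D$. By (5), it drops by at least $\eta^2$ with each move. This proves the first claim.

Each iteration of the loop removes at least an $\eta^{2k}/2$ fraction of $P$. There are thus at most $2\eta^{-2k}\ln n+1$ iterations, and each makes at most $1/\gamma+1$ recursive calls. Let $W$ be twice the product of these two numbers. Since $k=O(\log\log n)$, we have $W=(\log n)^{O(1)}$.

The weight bound follows by induction on the recursion. The piece output at the end has weight $W^{-\mu(o)}$. The recursive calls contribute at most $(W/2)\cdot2W^{-\mu(o)-1}=W^{-\mu(o)}$.

Finally, a point takes part in at most $D/\eta^2+1$ calls. In each, it takes part in $O(WD)$ applications of Lemma 3. This gives the time bound. $\square$

### 4.3 The Search Tree

Set $t_u=\sqrt{2h}$, $t_q=\alpha\sqrt{2h}$, and
$$\kappa=\frac{1-2\sigma\alpha+\alpha^2}{1-\sigma^2}=1+\rho'_u=\alpha^2+\rho'_q.$$

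**LEMMA 5.** *Let $X,Y$ be jointly Gaussian standard normal variables with correlation $s$.*

*(a) If $|s|\ge\sigma$, then $\Pr[|X|\ge t_q,\ Y\ge t_u]\ge p$, where $p=e^{-\kappa h-A\sqrt h}$ and $A$ depends only on $\sigma$ and $\alpha$.*

*(b) If $|s|\le\zeta$, then $\Pr[|X|\ge t_q,\ Y\ge t_u]\le2e^{-(1-\zeta)(1+\alpha^2)h}$.*

**Proof.** (a) Replacing $X$ by $-X$ if necessary, assume $s\ge\sigma$. The probability $\Pr[X\ge t_q,Y\ge t_u]$ is nondecreasing in $s$ by Slepian's inequality [25], so we may take $s=\sigma$. The joint density is then a constant multiple of
$$\exp\left(-\frac{x^2-2\sigma xy+y^2}{2(1-\sigma^2)}\right).$$
On the square $[t_q,t_q+1]\times[t_u,t_u+1]$, it is at least $e^{-\kappa h-O(\sqrt h)}$.

(b) The event implies that one of the two variables $\pm t_qX+t_uY$ is at least $t_q^2+t_u^2=2(1+\alpha^2)h$. Each has variance at most $(1+\zeta)(t_q^2+t_u^2)$. Apply the tail bound $\Pr[N(0,1)\ge t]\le e^{-t^2/2}$ and the inequality $1/(1+\zeta)\ge1-\zeta$. $\square$

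Let $T=\lceil10\ln n/p\rceil$ and $J=\lceil(\ln N)/h\rceil$. Since $D\le\log n$ and $\ln n=e^{\zeta h}$,
$$4DT\le e^{(\kappa+3\zeta)h},\qquad N\le e^{hJ}\le N(\log n)^{O(1)}.\tag{6}$$

**Construction.** Each node of the tree is a centered set, and the root is the input. A node at depth $J$ is a leaf and stores its points. At any other node, run Decompose and process each resulting piece $(P,o)$ as follows.

**Step 1 (Sampling).** Store $\lceil10\log n\rceil$ independent uniform samples from $P$.

**Step 2 (Filtering).** Let $b_i=\min_{y\in P}\|\bar y_i\|$. For each $i$ with $b_i>0$, draw $T$ independent standard Gaussian vectors. Each such vector $g$ defines a child with the same centers and the point set
$$\{y\in P:\ \langle g,\bar y_i\rangle\ge t_u\|\bar y_i\|\}.$$
Empty children are omitted.

**Query.** Start at the root. At a leaf, return all its points. At any other node, process every piece $(P,o)$. Return its samples, and put $\bar q_i=q_i-o_i$. Call attribute $i$ *active* if $\|\bar q_i\|\,b_i\ge\theta$. For each active $i$, visit those of its children whose vector satisfies $|\langle g,\bar q_i\rangle|\ge t_q\|\bar q_i\|$.

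**Proof of Lemma 2.** Consider a piece $(P,o)$. For any $y\in P$ we have $\|\bar q_i\|\le\|q_i-y_i\|+\|\bar y_i\|\le3$, so Lemma 3(a) applies with $v=\bar q_i$. Call $y$ *typical in attribute $i$* if $|\langle\bar q_i,\bar y_i\rangle|\le\gamma$. Since $De^{-h}\le1/2$, at least half of $P$ is typical in all attributes.

The random choices made at a piece are independent of the earlier choices, which determine the piece and whether the query reaches it. We use this fact throughout.

*Correctness.* Fix $y$, and suppose the query visits a node that contains $y$. If the node is a leaf, then $y$ itself is returned. Otherwise let $(P,o)$ be the piece containing $y$. For active $i$, let $s_i$ be the cosine of the angle between $\bar q_i$ and $\bar y_i$.

*Case 1: $|s_i|\ge\sigma$ for some active $i$.* By Lemma 5(a), each of the $T$ vectors of attribute $i$ independently yields a visited child containing $y$ with probability at least $p$. Such a child exists except with probability $n^{-10}$, and we continue the argument there.

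*Case 2: $|s_i|<\sigma$ for every active $i$.* Except with probability $n^{-10}$, some sample $y'$ is typical in all attributes. We show that it satisfies (2).

Put $E_i=\|\bar q_i\|^2+\|\bar y_i\|^2$. The norms of $\bar y_i$ and $\bar y'_i$ are at most 1 and differ by at most $\gamma$. Together with typicality, this gives
$$|\Delta_i(q,y')-E_i|\le4\gamma\le4\theta.$$

If $i$ is active, then $|\Delta_i(q,y)-E_i|=2|s_i|\,\|\bar q_i\|\|\bar y_i\|\le\sigma E_i$. Since $1-\sigma=1/C$ and $1+\sigma=2-1/C\le C$, we obtain
$$E_i/C\le\Delta_i(q,y)\le CE_i.$$

If $i$ is inactive, then $\|\bar q_i\|\|\bar y_i\|\le\theta+3\gamma\le4\theta$, so $|\Delta_i(q,y)-E_i|\le8\theta$.

In both situations (2) follows. The total failure probability is at most $(J+1)n^{-10}\le n^{-9}$.

*Construction time.* A point of a piece enters at most $DTe^{-h}\le e^{(\rho'_u+3\zeta)h}$ children in expectation. By (6), the expected total size of all nodes is $N^{1+\rho'_u}n^{O(\zeta)}$. By Lemma 4, and because $T=(\log n)^{O(1)}$, a node costs $n^{o(1)}$ time per point.

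*Number of pieces processed.* The pieces of a node have at most twice its weight. A piece has at most $DT$ children, each of the same weight as the piece. Each child is visited with probability at most $2e^{-\alpha^2h}$. From one depth to the next, the expected total weight of visited nodes is therefore multiplied by at most
$$4DTe^{-\alpha^2h}\le e^{(\rho'_q+3\zeta)h}.$$
The root has weight 1, and every weight is at least $W^{-D/\eta^2}$. Hence the expected number of visited nodes and pieces is at most $N^{\rho'_q}n^{O(\zeta)}(\log n)^{O(D)}$. Each piece takes polylogarithmic time to process.

*Size of the visited leaves.* Consider a processed piece $(P,o)$ and an active attribute $i$. For a point typical in attribute $i$, the cosine between $\bar q_i$ and $\bar y_i$ is at most $\gamma/\theta=\zeta$ in absolute value. The other points form at most an $e^{-h}$ fraction of $P$. By Lemma 5(b), the expected number of points that one Gaussian vector sends to a visited child is at most
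$$|P|\left(2e^{-(1-\zeta)(1+\alpha^2)h}+e^{-h}\cdot2e^{-\alpha^2h}\right)\le4|P|\,e^{-(1-\zeta)(1+\alpha^2)h}.$$
The pieces of a node partition it. So by (6), the expected total size of visited nodes is multiplied at each depth by at most $e^{(\rho'_q-1+(\alpha^2+4)\zeta)h}$. At depth $J$ this total is at most $N^{\rho'_q}n^{O(\zeta)}$.

The constants in $O(\zeta)$ depend only on $\sigma$ and $\alpha$. Taking $\zeta$ small enough proves the lemma. $\square$

### 4.4 Executing a Rule

**THEOREM 6.** *Fix $c>1$ and $\varepsilon>0$, and let $\rho=1/(2c-1)$. Let $M$ be a rule over $D=o(\log n/\log\log n)$ admissible functions. Let $M'$ be a $c$-relaxation of $M$ that accepts $\mathrm{OUT}$ pairs of $R\times S$. Then, with high probability, exactly the pairs accepted by $M$ can be listed in expected time*
$$O\big(n^{2\rho+\varepsilon}(n+\mathrm{OUT})^{1-\rho}\big).$$
*For $\mathrm{OUT}=O(n)$ this is $O(n^{1+\rho+\varepsilon})$. The index used depends on neither $M$ nor $M'$.*

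**Proof.** Halve $S$ recursively down to single records. For each resulting set, build the index of Theorem 1 with $\rho_q=\rho_u=\rho$ and $\varepsilon/2$ in place of $\varepsilon$. This takes expected time $O(n^{1+\rho+\varepsilon})$.

For each $q\in R$, descend this hierarchy from $S$. At a single record, test $M$ directly. At a larger set, compute a cover. Descend into both halves if $M'$ accepts $q$ with some record of the cover, and stop otherwise. With high probability all covers are correct, so by Property 1 no accepted pair is lost.

Suppose $M'$ accepts $w_q$ pairs that involve $q$. Apart from $S$ itself, a set is queried only if its parent contains one of these $w_q$ records. At depth $j$, the queried sets therefore belong to a fixed family of size at most
$$\min(2^j,\,2w_q+1)\le2^{j\rho}(2w_q+1)^{1-\rho}.$$
Each has $O(n/2^j)$ records. So $q$ costs $O(n^{\rho+\varepsilon}(w_q+1)^{1-\rho})$ in expectation. By concavity,
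$$\sum_{q\in R}(w_q+1)^{1-\rho}\le n^\rho(n+\mathrm{OUT})^{1-\rho}.\qquad\square$$

The dependence on the result size has the same form as in output-sensitive hashing for one predicate [1].

## 5. INCLUDING ARBITRARY HASH FAMILIES

Some similarity functions are not admissible. Others have hash families that beat $1/(2c-1)$ at particular thresholds. We now show that conjunctions can use such families as black boxes.

Suppose that attribute $i$ comes with a *strict* predicate, a weaker *loose* predicate, and a random hash function, all of which can be evaluated in time $n^{o(1)}$. Pairs that satisfy the strict predicate collide with probability at least $p_i$. Pairs that fail the loose predicate collide with probability at most $p'_i<p_i$. The exponent of this family is $\rho_i=\ln p_i/\ln p'_i$. Concatenating the $D$ families in the usual way gives exponent $\sum_i\rho_i$.

**THEOREM 7.** *Fix $\varepsilon>0$ and $\beta>0$. Suppose $D=o(\log n/\log\log n)$ and $\beta\le p'_i\le1-\beta$ for all $i$. Let $\rho=\max_i\rho_i$, and let $\mathrm{OUT}$ be the number of pairs that satisfy all the loose predicates. Then, with high probability, the pairs that satisfy all the strict predicates can be listed in expected time $O(n^{2\rho+\varepsilon}(n+\mathrm{OUT})^{1-\rho})$.*

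**Proof.** The halving argument of Theorem 6 needs only an index on $N\le n$ records that returns a loose match whenever a strict match exists. We modify the tree of Section 4.3 to obtain one.

Given $\zeta$, choose a constant $\theta>0$, depending only on $\beta$ and $\zeta$, such that
$$\ln\frac1{p'_i+4\theta}\ge(1-\zeta)\ln\frac1{p'_i}\quad\text{for all }i.$$
Let $\pi_i(q,y)$ be the collision probability in attribute $i$. Represent each value by $O(\theta^{-2}\log n)$ independent hashes, each mapped to a random sign, and normalize to a unit vector. With probability at least $1-n^{-9}$, we have $|\langle q_i,y_i\rangle-\pi_i(q,y)|\le\theta$ for all $i$ and $y$. Assume this for now.

Keep Decompose and Step 1, and replace Step 2 as follows. For each $i$, put
$$t_i=\left\lceil\frac h{\ln(1/(p'_i+4\theta))}\right\rceil,\qquad T_i=\lceil10\,p_i^{-t_i}\ln n\rceil\le e^{(\rho+O(\zeta))h}.$$
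Build $T_i$ hash tables on the piece, each keyed by $t_i$ fresh hashes of attribute $i$. The buckets are the children.

At a piece, apply Lemma 3(a) with $v=q_i$. For each $i$, all but an $e^{-h}$ fraction of the points satisfy
$$|\pi_i(q,y)-\langle q_i,o_i\rangle|\le2\theta.\tag{7}$$

If $\langle q_i,o_i\rangle>p'_i+2\theta$ for every $i$, the query returns the samples. Except with probability $n^{-10}$, one of them satisfies (7) for all $i$. It has $\pi_i>p'_i$ for all $i$, so it is a loose match.

Otherwise the query picks an $i$ with $\langle q_i,o_i\rangle\le p'_i+2\theta$ and visits its own bucket in each of the $T_i$ tables. A given strict match in the piece lies in one of these buckets, except with probability $n^{-10}$. By (7), each bucket holds in expectation at most a fraction
$$(p'_i+4\theta)^{t_i}+e^{-h}\le2e^{-h}$$
of the piece.

Thus each depth multiplies the stored size and the visited weight by at most $e^{(\rho+O(\zeta))h}$. It multiplies the expected visited size by at most $e^{(\rho-1+O(\zeta))h}$. As in the proof of Lemma 2, construction takes expected time $N^{1+\rho}n^{O(\zeta)}$, and a query takes $N^\rho n^{O(\zeta)}(\log n)^{O(D)}$.

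If the unit vectors are inaccurate, the bound on the number of visited nodes still holds, and each leaf has at most $n$ points. This event therefore contributes negligibly to the expected time. Choosing $\zeta$ small completes the proof. $\square$

## 6. DISCUSSION

We now discuss linear classifiers with many scores, the estimation of result sizes, and lookup queries.

### 6.1 Linear Classifiers

A linear SVM over similarity scores can be written in terms of distances as $\sum_iw_i\delta_i\le t$. Let $\delta^+$ and $\delta^-$ be the sums of $|w_i|\delta_i$ over the positive and the negative weights, respectively.

**COROLLARY 8.** *Consider a linear rule over $n^{o(1)}$ admissible functions. Suppose the nonzero values of all the terms $|w_i|\delta_i$ lie in a known interval whose endpoints have ratio $n^{O(1)}$. Then the bound of Theorem 6 holds, where $\mathrm{OUT}$ is the number of pairs with $\delta^+/c-c\,\delta^-\le t$.*

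**Proof.** A feature for $\delta^+$ or $\delta^-$ at scale $\lambda$ is the product of independent features for its terms, at scales $\lambda/|w_i|$. So both sums are admissible. The rule $\delta^+-\delta^-\le t$ involves only these two functions, and the stated rule is a $c$-relaxation of it. $\square$

This gives a join algorithm for the case singled out in [13].

### 6.2 Estimating Result Sizes

When designing a rule from examples, one wants to know how many pairs of $R\times S$ a candidate rule would accept, without executing it. The usual reduction from counting to emptiness [9] applies to covers.

**COROLLARY 9.** *In the setting of Theorem 6, fix $\beta>0$. In expected time $O(n^{1+\rho+\varepsilon})$, whatever the value of $\mathrm{OUT}$, one can compute a number that with high probability lies between $(1+\beta)^{-2}$ times the result size of $M$ and $(1+\beta)\,\mathrm{OUT}$.*

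**Proof.** For each $t=(1+\beta)^j\le n$ with $j\ge-1$, index $O(\log n)$ independent samples of $S$. Each sample keeps every record independently with probability $1-e^{-1/t}$.

Say that $q$ *hits* a sample if $M'$ accepts $q$ with some record of the returned cover. Suppose $M$ and $M'$ accept $w$ and $w'$ pairs involving $q$. By Property 1, the probability of a hit lies between $1-e^{-w/t}-n^{-7}$ and $1-e^{-w'/t}$.

Let $\hat w$ be the largest $t$ for which at least a $1-1/e$ fraction of the samples are hit, or 0 if there is none. By Hoeffding's inequality, with high probability every $t\le w/(1+\beta)$ passes this test and no $t>(1+\beta)w'$ does, simultaneously for all $q$. Hence
$$w/(1+\beta)^2\le\hat w\le(1+\beta)w'.$$
Now sum over $q\in R$. $\square$

### 6.3 Lookup Queries

Let $F$ be any nondecreasing function of the profile with $F(cz)\le cF(z)$. Minimizing $F$ over a cover gives a $c$-approximate nearest neighbor under $F$. The function, including any attribute weights, may be supplied with the query. The same observation has a consequence outside record matching.

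**COROLLARY 10.** *Consider $n$ curves with $m=o(\log n/\log\log n)$ vertices each, in Euclidean space of dimension $n^{o(1)}$. Suppose the nonzero distances between query vertices and data vertices lie in a known interval whose endpoints have ratio $n^{O(1)}$. Then $c$-approximate nearest neighbor search for $m$-vertex queries, under the discrete Fréchet distance or dynamic time warping, is possible with expected space $O(n^{1+\rho_u+\varepsilon})$ and expected query time $O(n^{\rho_q+\varepsilon})$ whenever*
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}.$$

**Proof.** Both distances are minima over at most $3^{2m}=n^{o(1)}$ traversals. The cost of one traversal is the maximum or the sum of at most $2m$ Euclidean distances. For each traversal, apply Theorem 1 to the squares of these distances with slack $c^2$. Return the best curve in any of the covers. $\square$

This is the trade-off that [6] obtains for single points.

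## 7. LOWER BOUNDS

Theorem 1 contains ordinary near neighbor search as the case $D=1$. For that case, (1) is the best trade-off known, and it is optimal for list-of-points data structures in Hamming space [6]. We now examine two other aspects of our results: the range of $D$, and the need to adapt to the data.

### 7.1 The Number of Similarity Functions

The Orthogonal Vectors conjecture states the following. For every $\varepsilon>0$ there is an $A$ such that no randomized $O(n^{2-\varepsilon})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{A\log n}$ contain an orthogonal pair. It follows from the Strong Exponential Time Hypothesis for randomized algorithms [27].

**THEOREM 11.** *Assume the Orthogonal Vectors conjecture. For all $c>1$ and $\varepsilon>0$, there is a monotone rule $M$ over $D=O(\log n/\log\log n)$ Jaccard distances, on sets of size $n^{o(1)}$, with the following property. No randomized $O(n^{2-\varepsilon})$-time algorithm distinguishes inputs on which $M$ accepts some pair from inputs on which $M'=\{z:z/c\in M\}$ accepts none.*

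**Proof.** Cut the vectors of an Orthogonal Vectors instance into blocks of $w=\lfloor\frac12\log\log n\rfloor$ bits. Put $B=2^w\le\sqrt{\log n}$ and $b=\lfloor c\rfloor+1$. Let $U$ be a set of $b^B=n^{o(1)}$ tokens. For $0\le v<B$, let $U_v$ be $U$ with $b^v$ tokens removed. The Jaccard distance between $U$ and $U_v$ is $b^{v-B}$.

Each block gets four attributes. A vector of the first set whose block has value $v$ holds $(U_v,U_{B-1-v},U,U)$. A vector of the second set whose block has value $v'$ holds $(U,U,U_{v'},U_{B-1-v'})$. Let $z(v,v')$ be the resulting four distances.

The rule $M$ accepts a profile if, in every block, its four coordinates are at most $z(u,u')$ for some $u,u'$ whose binary expansions are orthogonal. This rule is monotone and can be evaluated in polylogarithmic time. It accepts every orthogonal pair.

Conversely, suppose $z(v,v')/c\le z(u,u')$. Since $c<b$, we get $v\le u$ and $B-1-v\le B-1-u$. So $v=u$, and likewise $v'=u'$. Thus $M'$ accepts only orthogonal pairs. The reduction takes time $n^{1+o(1)}$. $\square$

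Under the conjecture, then, the worst-case exponent at any fixed $c$ is at most $1+1/(2c-1)$ for $D=o(\log n/\log\log n)$, and equals 2 for $D=\omega(\log n/\log\log n)$. For pure conjunctions, the known hardness results for $\ell_\infty$ apply when $D=\omega(\log n)$ and $c<3$ [17, 20].

### 7.2 Blocking Keys Chosen in Advance

For one predicate, adapting to the data improves the query exponent by a factor of at most two. For several predicates, it decides whether a useful hash family exists at all. The following argument uses noise stability, in the manner of O'Donnell, Wu and Zhou [21].

**PROPOSITION 12.** *Fix $D>c>1$. There is an $r>0$ for which the following holds. Consider any random hash function on $(\{0,1\}^m)^D$. Suppose that pairs with all $D$ Hamming distances at most $rm$ collide with probability at least $p$, and pairs with some distance above $crm$ collide with probability at most $p'$. Then $p\le p'+e^{-\Omega(m)}$.*

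**Proof.** Since $D>c$, we can choose $t>0$ and $r$ with
$$\frac{1-e^{-t}}2<r<\frac{1-e^{-Dt}}{2c}.$$
Draw a uniform record, and form a second one by flipping each bit of attribute $i$ independently with probability $(1-e^{-t_i})/2$. Expand the indicator of each bucket in the Fourier basis. The collision probability becomes
$$f(t_1,\dots,t_D)=\sum_{I_1,\dots,I_D\subseteq[m]}a_{I_1,\dots,I_D}\;e^{-\sum_it_i|I_i|},$$
with nonnegative coefficients. Applying the inequality of arithmetic and geometric means to each term gives
$$f(t,\dots,t)\le\frac1D\sum_if(Dt\,e_i),$$
where $e_i$ is the $i$th standard basis vector. By Hoeffding's inequality, the left side is at least $p-e^{-\Omega(m)}$ and the right side is at most $p'+e^{-\Omega(m)}$. $\square$

## 8. CONCLUSION

For $o(\log n/\log\log n)$ admissible distances, one index executes every rule that comes with a $c$-relaxation at the hashing exponent of a single predicate. This includes conjunctions and SVMs with negative weights. Under the Orthogonal Vectors conjecture, the range of $D$ is the largest possible for general rules.

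The guarantees are asymptotic. The constant in $(\log n)^{O(D)}$ is large, and we make no claim about practical performance. Edit distance is covered only through its embedding into $\ell_1$ [16], whose distortion multiplies the slack. It remains open whether the faster joins based on matrix multiplication also extend to arbitrary rules with no loss in the exponent.
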